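\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\AEXP}{\mathsf{AEXP}_{\mathrm{pol}}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\cmp}{\bar{\cdot}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ops}{\mathcal{O}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}}

\begin{document}

\title{Complexity of Closed Equations and Identities over Tree Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tree shares are a model of fractional permissions for concurrent separation logic. Le, Hobor and Lin determined the complexity of the first-order theory of their Boolean structure. We show that with multiplication a single variable-free equation is just as hard, provided that its sides are given as circuits. More precisely, we classify variable-free equations over all 32 subsets of the five standard operators. Each case is in $\cl{P}$, or is $\cl{coNP}$-complete for terms and $\cl{coNEXP}$-complete for circuits, or is $\cl{PSPACE}$-complete for terms and $\cl{STA}(\ast,2^{n^{O(1)}},n^{O(1)})$-complete for circuits. We then allow variables. Over disjoint sum, complement and unrestricted multiplication, deciding whether two terms are always defined and equal is $\cl{coNP}$-complete. Over union and multiplication the question is undecidable, even with one variable and with only left and right multiplication by constants.
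\end{abstract}

\section{Introduction}

Logics for concurrent programs use fractional permissions~\cite{Boyland} to record how much of a resource each thread owns. In the model of Dockins \emph{et al.}~\cite{DHA} a permission is a \emph{tree share}, a binary tree with black and white leaves. Tree shares have Boolean operators $\sqcup,\sqcap,\cmp$, a partial disjoint sum $\oplus$, and a multiplication $\bowtie$. Decision procedures have been implemented for the sum~\cite{LGH}, while the program logic of~\cite{LH} needs the sum and the multiplication together.

Le, Hobor and Lin~\cite{LHL16,LHL18} analysed the first-order theories of these operators. Among their results are the following:
\begin{itemize}
\item the Boolean theory is $\cl{STA}(\ast,2^{n^{O(1)}},n)$-complete, and allowing arbitrary constants, written out as trees, does not change this;
\item adding right multiplication by constants gives a decidable but nonelementary theory; and
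\item left and right multiplication by constants, without Boolean operators, give an elementary theory.
\end{itemize}
They point out that formulae from verification have few quantifier alternations. This raises the question of how much can be gained by simplifying the logic. We study the two extreme cases: one equation without variables, and one identity.

\medskip\noindent\textbf{Contributions.} Both cases turn out to be hard. The main reason is that $\bowtie$ acts on canonical forms. Folding a tree into canonical form tests whether \emph{all} leaves below a node are black, and a later multiplication can read the outcome.
\begin{itemize}
\item[\S\ref{sec:closed}] We classify variable-free equations for every set of operators, both for terms and for circuits, in which a subterm can be named and reused. One equation between $\{\sqcup,\bowtie\}$-circuits is as hard as the whole first-order Boolean theory. With $\oplus$ and $\bowtie$ alone the problem is $\cl{coNEXP}$-complete. We also extend the upper bound of~\cite{LHL18} for the Boolean theory to constants given by circuits, whose trees can be doubly exponentially large.
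\item[\S\ref{sec:sum}] We show that it is $\cl{coNP}$-complete to decide whether two $\{\oplus,\cmp,\bowtie\}$-terms are defined and equal for all values of their variables. Products of variables are allowed. This fragment contains the splitting law that motivates the combined structure in~\cite{LHL18}.
\item[\S\ref{sec:union}] We show that validity of $\{\sqcup,\bowtie\}$-identities is $\Pi^0_1$-complete. This holds with one variable, and with multiplication only by the two half shares, on either side. It follows that the existential theory of the Boolean operators is undecidable with unrestricted multiplication, and also with left and right multiplication by constants. Both questions were asked in~\cite{LHL18}.
\end{itemize}
Notation and related work are in \S\ref{sec:prelim}, and the remaining questions are in \S\ref{sec:end}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Complexity preliminaries}

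Reductions are polynomial-time many-one. The class $\cl{STA}(s,t,a)$ bounds the space, time and alternations of an alternating machine, with $\ast$ for no bound~\cite{Berman}. We write $\AEXP=\cl{STA}(\ast,2^{n^{O(1)}},n^{O(1)})$. By padding, this is the closure of $\cl{STA}(\ast,2^{n^{O(1)}},n)$ under reductions, so the Boolean theory of tree shares is $\AEXP$-complete. Alternating polynomial time equals $\cl{PSPACE}$~\cite{CKS}.

\subsection{Tree shares as sets of words}

A tree is canonical if no two sibling leaves have the same colour. We identify such a tree with the set of addresses of its black leaves. Thus a \emph{share} is a finite prefix-free set $X\subseteq\{0,1\}^*$ that contains no pair $w0,w1$. The full share is $\bullet=\{\epsilon\}$, the empty share is $\circ=\emptyset$, and all other shares are \emph{proper}. A word $w$ also denotes the share $\{w\}$. In particular, $0$ and $1$ are the left and right \emph{halves}.

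Let $[X]$ be the set of infinite words with a prefix in $X$; it determines $X$. The operators $\sqcup,\sqcap,\cmp$ and the order $\sqsubseteq$ are union, intersection, complement and inclusion of these sets. The sum $X\oplus Y$ is $X\sqcup Y$ if $X\sqcap Y=\circ$, and is undefined otherwise. The product $X\bowtie Y$ puts a copy of $Y$ at each black leaf of $X$. It is therefore the concatenation of the two sets of words, and we write it $XY$. The symbols $\in,\subseteq,\cup$ always refer to sets of words. The height $h(X)$ of the tree satisfies $h(\ov X)=h(X)$, and $h(XY)=h(X)+h(Y)$ for $X,Y\neq\circ$.

Define the share $X/w$ by $[X/w]=\{\omega: w\omega\in[X]\}$. We say that $X$ is \emph{full at} $w$ if $X/w=\bullet$, and \emph{empty at} $w$ if $X/w=\circ$. Let $w^-$ be $w$ without its last bit. Then $w\in X$ iff $X$ is full at $w$ and, when $w\neq\epsilon$, not full at $w^-$. Two facts follow directly from the definitions.
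\begin{enumerate}
\item[(F1)] If $U$ and all $X_u$ are shares, then so is $\bigcup_{u\in U}uX_u$. On such unions, $\oplus,\sqcup,\sqcap$ and right multiplication act separately for each $u$. In particular $X(Y\diamond Z)=XY\diamond XZ$ for $\diamond\in\{\sqcup,\sqcap\}$, and $\ov{XY}=\ov X\oplus X\ov Y$.
\item[(F2)] The map $X\mapsto X/w$ commutes with the Boolean operators. If $w=uv$ with $u\in X$, then $(XY)/w=Y/v$. If no proper prefix of $w$ is in $X$, then $(XY)/w=(X/w)Y$.
\end{enumerate}
Right multiplication does not distribute, since $(0\oplus1)0=0\neq00\oplus10$. This failure provides a negation.

\begin{lemma}\label{lm:neg}
Suppose $Y$ is full at $1$. Then $Y0\sqcup\ov{10}=\bullet$ iff $Y\neq\bullet$.
\end{lemma}
\begin{proof}
If $Y=\bullet$, the left side is $\ov{10}$. Otherwise $1\in Y$, so $10\in Y0$. \qed
\end{proof}

We code the letters of any larger alphabet by distinct binary words of equal length that begin with $01$ and end with $0$, and we identify letters with their codes. Because codes end with $0$, every finite prefix-free set of coded words is a share.

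\subsection{Terms, circuits and identities}

Let $\ops\subseteq\{\oplus,\sqcup,\sqcap,\cmp,\bowtie\}$. An \emph{$\ops$-circuit} is a directed acyclic graph with gates from $\ops$ and one output. Its inputs are variables and arbitrary constants, written as trees. It is a \emph{term} if the graph is a tree, and \emph{closed} if it has no variables. Its value is undefined if some $\oplus$-gate receives overlapping arguments. An equation $s=t$ is \emph{valid} if under every valuation both sides are defined and equal. When variables are allowed we call the equation an \emph{identity}.

The \emph{formal height} of a constant is its height, and that of a variable is $1$. Formal heights are added at $\bowtie$-gates, and other gates take the maximum. We write $n$ for the size of an equation and $H$ for its largest formal height. Then $H\le n$ for terms and $H\le2^n$ for circuits. Every value in a closed equation has height at most $H$.

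\subsection{Previous results}

A proper share is \emph{composite} if it is a product of two proper shares, and \emph{prime} otherwise. A \emph{straight-line program} is a context-free grammar that is acyclic and has one rule per nonterminal. We use two published results.

\begin{proposition}[\cite{LHL16}]\label{pr:prime}
Every proper share is a product of primes in exactly one way.
\end{proposition}

\begin{proposition}[\cite{Plandowski}]\label{pr:slp}
Whether two straight-line programs generate the same word is decidable in polynomial time.
\end{proposition}

Classifying expressions by their operators goes back to Stockmeyer and Meyer~\cite{SM}. It was carried out for circuits over sets of numbers by McKenzie and Wagner~\cite{MW} and by Gla{\ss}er \emph{et al.}~\cite{GHRTW}. Our description of long computations by forbidden patterns and repeated squaring is the technique of~\cite{SM}. For finite languages under union and concatenation, that paper shows that inequivalence is $\cl{NP}$-complete, and $\cl{NEXP}$-complete if squaring is allowed. The higher complexity of $\{\sqcup,\bowtie\}$ below comes from canonical forms. Undecidability is familiar for the \emph{solvability} of language equations~\cite{Okhotin}, and \S\ref{sec:union} uses queue rewriting in the manner of Post~\cite{Post}. We know of no earlier classification of closed equations or identities over tree shares.

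\section{Complexity of closed equations}\label{sec:closed}

A verifier that follows a program computes new shares from old ones, so its constants naturally arrive as circuits. We determine the cost of comparing them.

\begin{theorem}\label{th:closed}
Validity of closed $\ops$-equations is:
\begin{enumerate}
\item in $\cl{P}$, for terms and circuits, if ${\bowtie}\notin\ops$ or $\ops\subseteq\{\cmp,\bowtie\}$;
\item $\cl{coNP}$-complete for terms and $\cl{coNEXP}$-complete for circuits, if $\ops$ is $\{\oplus,\bowtie\}$, $\{\oplus,\cmp,\bowtie\}$ or $\{\sqcap,\bowtie\}$;
\item $\cl{PSPACE}$-complete for terms and $\AEXP$-complete for circuits, in the other eleven cases.
\end{enumerate}
The lower bounds hold even if both sides are promised to be defined.
\end{theorem}

For comparison, equality of $\{+,\times\}$-circuits over the rationals is in $\cl{coRP}$~\cite{ABKM}. By the nondeterministic time hierarchy theorem, the corresponding problem for tree shares is not even in $\cl{coNP}$.

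The theorem also shows how far the treatment of constants in~\cite{LHL18} extends. The flattening algorithm of that paper is too expensive for circuits, since $n$ squarings of $\{00,10\}$ give $2^{2^n}$ black leaves. Nevertheless the upper bound survives, and it is now attained without quantifiers.

\begin{corollary}\label{co:fo}
The first-order theory of tree shares with $\sqcup,\sqcap,\cmp$, with constants given by closed $\{\sqcup,\sqcap,\cmp,\bowtie\}$-circuits, is $\AEXP$-complete. Its atomic sentences are already $\AEXP$-hard.
\end{corollary}
\begin{proof}
Hardness is part of Theorem~\ref{th:closed}. For the upper bound we use the usual analysis of atomless Boolean algebras, \emph{cf.}~\cite{Kozen}. A tuple of $r$ shares cuts $\bullet$ into $2^r$ cells, and its \emph{type} is the set $S\subseteq\{0,1\}^r$ indexing the nonempty ones. The type determines all atomic formulae. Since every nonempty share can be split, the types of the extensions by one more share are exactly the subsets of $\{0,1\}^{r+1}$ that project onto $S$.

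The machine guesses the type of the constants and branches universally. On one branch it checks the guess for a universally chosen cell, using Theorem~\ref{th:closed}. On the other it evaluates the sentence, choosing an extended type at each quantifier. \qed
\end{proof}

Theorem~\ref{th:closed} rests on three lemmas.

\begin{lemma}\label{lm:upper}
Consider a closed equation of size $n$ and formal height $H$.
\begin{enumerate}
\item Its validity can be decided in alternating time $(n+H)^{O(1)}$ with $O(n)$ alternations.
\item Over $\{\oplus,\cmp,\bowtie\}$ or $\{\sqcap,\bowtie\}$, its invalidity can be verified in nondeterministic time $(n+H)^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:p}
Equality of closed $\{\cmp,\bowtie\}$-circuits is in $\cl{P}$.
\end{lemma}

\begin{lemma}\label{lm:lower}
For closed equations with both sides defined, the lower bounds of Theorem~\ref{th:closed}.2 hold over $\{\oplus,\bowtie\}$ and over $\{\sqcap,\bowtie\}$. Those of Theorem~\ref{th:closed}.3 hold over $\{\sqcup,\bowtie\}$ and over $\{\oplus,\sqcap,\bowtie\}$.
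\end{lemma}

\proofof{Theorem~\ref{th:closed}}
Without $\bowtie$, unfold all constants to their common shape as in~\cite{LHL18}, and evaluate the circuits at each leaf. The other upper bounds follow from Lemmas~\ref{lm:upper} and~\ref{lm:p}. Every set in case~3 contains $\{\sqcup,\bowtie\}$, $\{\oplus,\sqcap,\bowtie\}$ or $\{\sqcap,\cmp,\bowtie\}$, and the last of these expresses $\sqcup$ by De Morgan's law. Hence Lemma~\ref{lm:lower} gives all the lower bounds. \qed

\subsection{Upper bounds}

\noindent\textbf{Proof of Lemma~\ref{lm:upper}.1.}
Read $\oplus$ as $\sqcup$. For a gate with value $X$ and a word $w$ of length $H$, we decide recursively whether $X$ is full at $w$. At this depth every value is full or empty, so Boolean gates become Boolean connectives. A product $XY$ is full at $w$ iff $w=uv$, where $u\in X$ and $Y$ is full at $v0^{|u|}$. Moreover, $u\in X$ iff $X$ is full at every extension of $u$ of length $H$ and, when $u\ne\epsilon$, is not full at some such extension of $u^-$.

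Each branch of the computation follows one path of the circuit, with a constant number of alternations per gate. It remains to check, for all $w$ of length $H$, that the outputs agree at $w$ and that no $\oplus$-gate has both arguments full at $w$. \qed

\proofof{Lemma~\ref{lm:upper}.2}
Guess a word $w$ of length $H$. Over $\{\sqcap,\bowtie\}$, compute for every gate and every factor $v$ of $w$ whether the value is full at $v$. An intersection is full at $v$ iff both arguments are. A product $XY$ is full at $v$ iff $X$ is full at some prefix of $v$ and, writing $v=uv'$ for the shortest such prefix $u$, the share $Y$ is full at $v'$. Accept if the outputs differ at $w$.

A sum can be full when neither argument is, so over $\{\oplus,\cmp,\bowtie\}$ we use the measure $\mu(X)=\sum_{u\in X}2^{-|u|}$. The share $X$ is full at $v$ iff $\mu(X/v)=1$. We compute $\mu(X/v)$ for all gates in topological order and all factors $v$ of $w$, including $\epsilon$. Measures add at $\oplus$ and are subtracted from $1$ at $\cmp$. By (F2),
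\[
\mu((XY)/v)=\begin{cases}
\mu(Y/v') & \text{if $v=uv'$ with $u$ shortest such that $\mu(X/u)=1$,}\\
\mu(X/v)\,\mu(Y) & \text{if $v$ has no such prefix $u$.}
\end{cases}
\]
Accept as soon as a number exceeds $1$, or if the outputs get different numbers at $w$. All numbers are multiples of $2^{-H}$ in $[0,2]$, so the time bound holds.

If all gates are defined, the numbers are correct, and some $w$ is accepted iff the outputs differ. Otherwise consider the first undefined gate. Its arguments are computed correctly and are both full at some $w$ of length $H$. This $w$ produces the number $2$. \qed

\proofof{Lemma~\ref{lm:p}}
We first show that $X$ and $\ov X$ cannot both be composite. Suppose $X=AB$ and $\ov X=CD$ with proper factors. A white leaf of $A$ is a white leaf of $X$, so its address is $cd$ with $c\in C$ and $d\in D$. Since $d\neq\epsilon$, the node $c$ is an inner node of $A$. By (F2), $\ov D=X/c=(A/c)B$ with $A/c$ proper, so $h(D)>h(B)$. By symmetry $h(B)>h(D)$, a contradiction.

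Call a prime \emph{basic} if its complement is prime. We rewrite each proper constant $X$ as a term over basic primes: if $X$ or $\ov X$ is a product $AB$ of proper shares, we recurse on $A$ and $B$. Such a product can be found by trying every subtree as $B$. This takes polynomial time, because $A$ and $B$ together have at most as many inner nodes as $X$.

We maintain a table of names for pairwise distinct primes. With each name we store a straight-line program, over names, for the factorization of the complement. Initially the table holds the basic primes that occur, together with their complements. For each gate we record either the value $\circ$ or a program for its factorization, which is empty for $\bullet$.

At a product we concatenate, or record $\circ$. The complement of $\circ$ or $\bullet$ is immediate, and that of a prime is in the table. If $X$ is composite, then $\ov X$ is prime. It equals a named prime $P$ iff $X$ and $\ov P$ have the same factorization, which we test by Propositions~\ref{pr:prime} and~\ref{pr:slp}. If no name matches, we add one and store the program of $X$ with it. All programs share one grammar, which gains $O(1)$ rules per gate. Finally we compare the outputs in the same way. \qed

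\subsection{Lower bounds}

All the reductions start from one kind of constraint. A \emph{system} consists of an alphabet $\Gamma$ with at least two letters, a length $N$, and a nonempty list of rules. A \emph{rule} consists of a number $k\geq0$, letters $c_1,\dots,c_r$ with $1\le r\le4$, and positions $1\le p_1<\dots<p_r\le N-2^k+1$. A word $u\in\Gamma^N$ \emph{obeys the rule at shift $j$} if $u_{p_i+j}\neq c_i$ for some $i$. It is \emph{legal} if it obeys each rule at all shifts $0\le j<2^k$. A system is \emph{explicit} if $N$ is unary and every $k$ is $0$, and \emph{succinct} if numbers are binary.

A \emph{game} is a system together with numbers $0=n_0<\dots<n_m=N$. For $u\in\Gamma^N$ let $\varphi_m(u)$ say that $u$ is legal. For $i<m$ and $u\in\Gamma^{n_i}$ put
\[
\varphi_i(u)\iff\neg\,\forall v\in\Gamma^{n_{i+1}-n_i}.\ \varphi_{i+1}(uv).
\]
For even $m$, the sentence $\varphi_0(\epsilon)$ says $\exists v_1\forall v_2\cdots\forall v_m.\ \varphi_m(v_1\cdots v_m)$.

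\begin{lemma}\label{lm:game}
The existence of a legal word is $\cl{NP}$-hard for explicit systems and $\cl{NEXP}$-hard for succinct ones. The truth of $\varphi_0(\epsilon)$ is $\cl{PSPACE}$-hard for explicit games and $\AEXP$-hard for succinct ones.
\end{lemma}
\begin{proof}
The explicit problems include 3SAT and its quantified version. For a language in $\AEXP$, list the choices made in each phase of the alternating machine. This gives a polynomial $q=q(|z|)$ and a deterministic one-tape machine $M$, running in time exponential in $|z|$, such that $z$ is in the language iff
\[
\exists y_1\forall y_2\cdots\forall y_{2q}\in\{0,1\}^{2^q}.\ M\text{ accepts }(z,y_1\cdots y_{2q}).
\]
Let $\Gamma$ be the tableau alphabet of $M$, and fix a surjection $\beta:\Gamma\to\{0,1\}$. The game has blocks $v_1,\dots,v_{2q}$ with $\beta(v_i)=y_i$, then an existential block for the tableau, and then one unconstrained letter.

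The tableau has rows of exponential length $B$, each starting with a separator. Its first $B+1$ letters are prescribed: separators, the initial state and $z$, a copy of $\beta(v_1\cdots v_{2q})$, and blanks. Each later letter is a fixed function of the letters $B+1$, $B$ and $B-1$ places earlier. We may assume that acceptance is shown by one letter at a fixed place in the last row.

Each of these polynomially many conditions forbids some patterns on at most four positions, at all shifts in an interval. Any interval is the union of two intervals whose length is a power of two, so the conditions can be written as rules. For $\cl{NEXP}$ use a single block $v_1$ before the tableau. \qed
\end{proof}

Fix a system, distinct letters $a,b\in\Gamma$, and a new letter $\#$. Through the coding, $\Gamma$ is itself a share. Call a share \emph{constructible} if we can compute in polynomial time a defined closed $\{\oplus,\bowtie\}$-circuit for it, which is a term when the system is explicit.

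For disjoint $A,B$ write $A^{<d}B=\bigoplus_{i<d}A^iB$. We have
\[
A^{<d+d'}B=A^{<d}B\oplus A^d(A^{<d'}B),\qquad \ov{A^d}=A^{<d}\,\ov A .
\]
So for constants $A,B$ and $d=O(N)$, the shares $A^d$, $A^{<d}B$ and $\ov{A^d}$ are constructible. We use iteration in the explicit case and doubling in the succinct case.

The next lemma turns the conjunction of all constraints into the fullness of one node. Each constraint that holds blackens its own leaf below that node.

\begin{lemma}\label{lm:matrix}
There is a constructible share $F=\bigcup_{u}u\#F_u$, where $u$ ranges over the words over $\Gamma$ with fewer than $2N$ letters, such that $F_u\sqsubseteq0$ for all $u$. For $u\in\Gamma^N$, we have $F_u=0$ iff $u$ is legal.
\end{lemma}
\begin{proof}
Consider the $e$-th rule, with parameter $k=k_e$. Let $W_e$ be the set of words $v\in\Gamma^{N-2^k+1}$ with $v_{p_i}\neq c_i$ for some $i$. It is a sum of at most $|\Gamma|^4$ products of letters and powers of $\Gamma$. Put
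\[
G_{e,0}=W_e\,(\Gamma^{<2^k}\#)\,a^eb,\qquad
G_{e,i+1}=G_{e,i}\,a\ \oplus\ \Gamma^{2^i}G_{e,i}\,b\quad(i<k).
\]
Let $\langle j\rangle_i\in\{a,b\}^i$ be the binary expansion of $j$, lowest digit first. By induction, $G_{e,i}$ consists of the words $u\#a^eb\langle j\rangle_i$ with $j<2^i$ and $u\in\Gamma^jW_e\Gamma^d$ for some $d<2^k$. These form a prefix-free set of coded words, and the two summands differ in their last letter. So the sums are defined and nothing folds. For the same reason we can form
\[
G=\bigoplus_eG_{e,k_e},\qquad K=\bigoplus_ea^eb\,\{a,b\}^{k_e},
\]
and $G=\bigcup_uu\#G_u$ with $G_u\subseteq K$. For $u\in\Gamma^N$, the word $a^eb\langle j\rangle_{k_e}$ is in $G_u$ iff $u$ obeys rule $e$ at shift $j$. Hence $G_u=K$ iff $u$ is legal.

Codes begin with $0$, so $K\sqsubseteq0$. The share $J=0\sqcap\ov K$ is constructible, because
\[
J=J_0\oplus\bigoplus_ea^eb\,\ov{\{a,b\}^{k_e}},
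\]
where $J_0=0\sqcap\ov{\bigoplus_ea^eb}$ is a constant of polynomial size. Since $K\oplus J=0$, we can take $F=G\oplus\Gamma^N\#J$. \qed
\end{proof}

\proofof{Lemma~\ref{lm:lower} for $\{\oplus,\bowtie\}$}
With $U=\Gamma^N\#$, consider the following instance of distributivity:
\[
(F\oplus U1)\,0\ =\ F0\oplus U10 .
\]
Both sides are defined, and by (F1) we may compare them below each $u\#$. If $u\notin\Gamma^N$, both give $F_u0$. If $u\in\Gamma^N$, they give $(F_u\oplus1)0$ and $F_u0\oplus10$. When $F_u\neq0$, the set $F_u\cup\{1\}$ is a share, so these are equal. When $F_u=0$, they are $0$ and $\{00,10\}$. So the equation is valid iff there is no legal word, and Lemma~\ref{lm:game} applies. \qed

\proofof{Lemma~\ref{lm:lower} for $\{\sqcup,\bowtie\}$ and $\{\oplus,\sqcap,\bowtie\}$}
Given a game, let $U_i=\Gamma^{n_i}$ and define, for $i<m$,
\[
E_m=F\sqcup U_m\,\ov{\#0},\qquad
Y_i=E_{i+1}\sqcup U_i\,\ov{\Gamma^{n_{i+1}-n_i}},\qquad
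E_i=Y_i\,0\sqcup U_i\,\ov{10}.
\]
Let $D_i$ be the share $\Gamma^{n_i}\cup\Gamma^{<n_i}\#$. We show by downward induction that $E_i\sqsubseteq D_i$, and that $E_i$ is full at $u\in U_i$ iff $\varphi_i(u)$ holds. For $i=m$ this follows from Lemma~\ref{lm:matrix}, as $E_m$ is full at $u$ iff $F$ is full at $u\#0$.

Let $i<m$. Since $D_{i+1}\sqsubseteq D_i$, we have $Y_i\sqsubseteq D_i$ and $E_i\sqsubseteq D_i$. A word $u\in U_i$ belongs to $D_i$, so $Y_i$ is not full at any proper prefix of $u$. By (F2),
\[
E_i/u=(Y_i/u)\,0\sqcup\ov{10}.
\]
The share $Y_i/u$ is full at $1$, because codes begin with $0$. It equals $\bullet$ iff $E_{i+1}$ is full at $uv$ for every $v\in\Gamma^{n_{i+1}-n_i}$. Lemma~\ref{lm:neg} completes the induction.

Thus $E_0=\bullet$ iff $\varphi_0(\epsilon)$ holds. All the complements above are constructible. Each $E_{i+1}$ is used once, so explicit games give terms of polynomial size. To obtain an equation over $\{\sqcup,\bowtie\}$, replace every $\oplus$ by $\sqcup$. To obtain one over $\{\oplus,\sqcap,\bowtie\}$, rewrite each union by
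\[
X\sqcup U_i\ov Z=\bigl(X\sqcap(\ov{U_i}\oplus U_iZ)\bigr)\oplus U_i\ov Z .
\]
This uses $X$ once, and $\ov{U_i}$, $Z$ and $\ov Z$ are constructible. \qed

\proofof{Lemma~\ref{lm:lower} for $\{\sqcap,\bowtie\}$}
There is no union here, so we record a disjunction in the reading position. Represent $c\in\Gamma$ by the nine-letter \emph{cell} $\hat c=c^4ba^4$, and a word $u$ by the sequence $\hat u$ of its cells. Let $C=\{\hat c:c\in\Gamma\}$. The constant $S_c=\{c\}\cup(\Gamma\setminus\{c\})\Gamma$ advances by one letter on reading $c$, and by two otherwise. For a rule put
\[
R_0=\Gamma^{9(p_1-1)}S_{c_1}\,\Gamma^{9(p_2-p_1)-1}S_{c_2}\cdots\Gamma^{9(p_r-p_{r-1})-1}S_{c_r}\,\Gamma^3a .
\]
Match $\Gamma^{9j}R_0$ against $\hat u$, where $u\in\Gamma^N$ and $j<2^k$. Let $f_i$ count the indices $i'\le i$ with $u_{p_{i'}+j}\neq c_{i'}$, and number the letters of a cell from $0$. The factor $S_{c_i}$ starts at letter $f_{i-1}\le3$ of cell $p_i+j$, so it reads $u_{p_i+j}$. The final $a$ is compared with letter $4+f_r$ of cell $p_r+j$, which is $a$ iff $f_r>0$. Hence $\Gamma^{9j}R_0$ is full at $\hat u$ if $u$ obeys the rule at shift $j$, and is empty at $\hat u$ otherwise.

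Put $R_{i+1}=R_i\sqcap\Gamma^{9\cdot2^i}R_i$. By (F1), $R_k$ is the intersection of all $\Gamma^{9j}R_0$ with $j<2^k$. So the intersection of $C^N$ with the shares $R_k$ of all rules is $\circ$ iff there is no legal word. \qed

\subsection{Splitting and joining in practice}

The reductions use overlapping shares freely. Plain permission accounting is easier. A \emph{split--join program} is a sequence of instructions acting on a set of live shares, initially $\{\bullet\}$. An instruction replaces one live share $X$ by $X0$ and $X1$, or two live shares by their sum.

\begin{proposition}
Equality of any two shares that occur during a split--join program is decidable in polynomial time.
\end{proposition}
\begin{proof}
Maintain an acyclic deterministic automaton with one sink for each live share $X$, reached by exactly the words of $X$. A split gives this sink two new sinks as successors. A join identifies two sinks, and then repeatedly merges into the resulting sink any state whose two edges lead to it. Each instruction adds at most two states. So every share has a deterministic automaton of linear size, and these can be compared in polynomial time. \qed
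\end{proof}

\section{Complexity of identities over $\{\oplus,\cmp,\bowtie\}$}\label{sec:sum}

The splitting law $x=x0\oplus x1$ is singled out in~\cite{LHL18} as a property that existing solvers cannot prove. We show that such laws, including ones like $x=xy\oplus x\ov y$ that multiply variables, cost no more than closed equations. Recall that validity requires both sides to be defined under every valuation.

\begin{theorem}\label{th:sum}
Over $\{\oplus,\bowtie\}$ and over $\{\oplus,\cmp,\bowtie\}$, validity of identities is $\cl{coNP}$-complete for terms and $\cl{coNEXP}$-complete for circuits.
\end{theorem}

\begin{lemma}\label{lm:small}
An invalid $\{\oplus,\cmp,\bowtie\}$-identity of formal height $H$ fails under a valuation whose values are trees of size $O(H^3)$.
\end{lemma}

\proofof{Theorem~\ref{th:sum}}
Hardness comes from Theorem~\ref{th:closed}. To verify invalidity, guess a valuation as in Lemma~\ref{lm:small}, substitute it, and apply Lemma~\ref{lm:upper}.2. The size and formal height of the resulting closed equation are polynomial in $n+H$. \qed

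\medskip
To prove Lemma~\ref{lm:small} we treat each variable as a new kind of tree node. Let $x_0$ be a fresh variable. A valuation $\nu$ is \emph{proper} if all its values are proper and $\nu(x_0)=0$. A \emph{pattern} is a canonical tree whose inner nodes are labelled by variables. A \emph{path} is a sequence of steps $(x,d)$, where $x$ is a label and $d\in\{0,1\}$ is a direction. Put $\nu(x,0)=\nu(x)$ and $\nu(x,1)=\ov{\nu(x)}$, and extend $\nu$ to paths by multiplication.

As $\pi$ ranges over the paths to the leaves of a pattern $P$, the shares $\nu(\pi)$ partition $\bullet$. Let $\nu(P)$ be their sum over the black leaves. Call two paths \emph{compatible} if one is a prefix of the other, or if the first steps at which they differ have different labels.

\begin{lemma}\label{lm:paths}
If $\pi$ and $\rho$ are compatible and have total length at most $\ell\geq 1$, then $\nu(\pi)\sqcap\nu(\rho)\neq\circ$ for some proper $\nu$ with values of size $O(\ell^3)$.
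\end{lemma}
\begin{proof}
A common prefix has a nonempty value under every proper $\nu$, so by (F1) we may delete it. If one path is then empty, any proper $\nu$ will do. Otherwise the first labels differ, and we may assume that $\pi$ starts with a label $x\neq x_0$.

We give a \emph{stem} to every step whose label is not $x_0$. A step with stem $s$ \emph{spells} $s0$, and a step $(x_0,d)$ spells $d$. Leaving out the first step of $\pi$, number the steps that need a stem by $j=1,2,\dots$, and give step $j$ the stem $0^{\ell j}1$. Let $r$ be the word spelled by $\rho$. Give the first step of $\pi$ the stem $r1$.

The path $\rho$ has fewer than $\ell$ steps. Hence $r1$ has exactly $\ell j$ leading zeros, for some $j\geq1$, only if $\rho$ starts with step $j$. In that case the label of step $j$ is not $x$. So stems of distinct steps with the same label have different numbers of leading zeros, and are prefix-incomparable.

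For $y\neq x_0$, let $\nu(y)$ consist of the words $sd$ such that some step $(y,d)$ has stem $s$. If $y$ labels no step, put $\nu(y)=0$. These are proper shares of size $O(\ell^3)$. For a step $(y,0)$ we have $s0\in\nu(y)$. For a step $(y,1)$, the node $s1$ is a black leaf and its sibling is a white leaf, so $s0\in\ov{\nu(y)}$. Thus each path spells a word of its own value. The word spelled by $\pi$ extends $r\in\nu(\rho)$, so the two values overlap. \qed
\end{proof}

\proofof{Lemma~\ref{lm:small}}
Suppose the identity fails under $\nu_0$. Substitute the variables to which $\nu_0$ gives $\circ$ or $\bullet$, so that $\nu_0$ is proper on the rest. In topological order, we try to give each gate a pattern $P$ such that its value is $\nu(P)$ under \emph{every} proper $\nu$. The height of $P$ will be at most the formal height of the gate.

A constant gets its own tree, with all labels $x_0$. A variable $x$ gets the tree of $0$, with root label $x$. Complement exchanges the colours.

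For products, observe that $\nu(P)$ is obtained without folding. Its tree arises by recursively replacing each node labelled $x$ with the tree of $\nu(x)$, attaching the node's left subtree at the black leaves and its right subtree at the white leaves. Two sibling leaves of the result come from sibling leaves of some $\nu(x)$, which have opposite colours. They are therefore copies of sibling leaves of $P$, and again have opposite colours. It follows that $\nu(P)\nu(Q)=\nu(PQ)$, where $PQ$ has a copy of $Q$ at each black leaf of $P$, and $PQ=\circ$ if $Q=\circ$.

Say that $P$ and $Q$ \emph{agree} if their labels coincide on their common inner nodes. Suppose they agree and their underlying shares are disjoint. Unfold both to their common labelled shape, unite the black leaves, and fold. Folding and unfolding preserve values, since $\nu(x)\oplus\ov{\nu(x)}=\bullet$. The resulting pattern thus has value $\nu(P)\oplus\nu(Q)$ for every proper $\nu$.

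If $P$ and $Q$ agree, then leaves with comparable addresses have compatible paths. If they do not agree, take a highest common inner node with different labels. In both patterns it has leaves of both colours below it. So there are compatible paths to leaves of any prescribed colours.

Suppose the construction stops at a $\oplus$-gate. Its arguments either disagree or have overlapping underlying shares, so they have compatible paths to two black leaves. By Lemma~\ref{lm:paths} a small valuation makes this gate undefined. If the construction never stops, the outputs get different patterns, because $\nu_0$ distinguishes them. They then have compatible paths to leaves of opposite colours, and Lemma~\ref{lm:paths} gives a small valuation under which the outputs differ. \qed

\section{Undecidability of identities over $\{\sqcup,\bowtie\}$}\label{sec:union}

Theorem~\ref{th:sum} cannot be extended from disjoint sum to union.

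\begin{theorem}\label{th:union}
Validity of $\{\sqcup,\bowtie\}$-identities is $\Pi^0_1$-complete. This holds for identities $t(x)=\bullet$, where the term $t$ is built from one variable $x$ and constants by $\sqcup$ and the four maps $X\mapsto 0X,\ 1X,\ X0,\ X1$.
\end{theorem}

\begin{corollary}
The valid $\{\sqcup,\bowtie\}$-identities have no recursively enumerable axiomatization. The existential theory of tree shares with the Boolean operators is undecidable if one adds $\bowtie$, or both left and right multiplication by constants.
\end{corollary}
\begin{proof}
A $\Pi^0_1$-complete set is not recursively enumerable, and $t(x)=\bullet$ is invalid iff $\exists x.\ t(x)\neq\bullet$. \qed
\end{proof}

We will force the configurations of a queue machine to be black leaves of $x$. This needs two ingredients. First, the configurations must form a prefix-free set.

\begin{lemma}\label{lm:queue}
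From a Turing machine $M$ one can compute an alphabet $\Gamma$, a set of halting letters, a word $w_0$ with at least three letters, and a map $\delta:\Gamma^3\to\Gamma^+$ with the following properties. If $w_t$ begins with the letters $abc$, define $w_{t+1}$ by $a\,w_{t+1}=w_t\,\delta(abc)$. Then:
\begin{enumerate}
\item $w_t$ is a prefix of $w_{t'}$ only if $t=t'$;
\item $M$ halts on the blank tape iff some $w_t$ begins with a halting letter.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $M$ is deterministic, has one tape, never moves left of its first cell, and repeats a halting configuration forever. The letters are the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. The halting letters are the pairs with a halting state. Write $\square$ for the blank. For $b\neq\#$, let $\delta(abc)$ be the next content of a cell $b$ with neighbours $a$ and $c$, where $\#$ counts as a cell without the head. Let $\delta(a\#c)=\square\square\#$.

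Let $z_0=(q_0,\square)\square$, where $q_0$ is the initial state, and let $z_1=z_0\square$. Let $z_{i+2}$ be the successor configuration of $z_i$, followed by $\square\square$. Then $z_i$ has $i+2$ letters, and the head is never on its last letter. Put $w_0=\#z_0\#z_1\#$. The infinite word $s_0s_1\cdots=\#z_0\#z_1\#z_2\#\cdots$ equals $w_0\,\delta(s_0s_1s_2)\,\delta(s_1s_2s_3)\cdots$. So $w_t$ is a factor of it that starts at $s_t$, which proves claim~2.

By induction, $w_t$ has exactly two separators after its first letter. Their distance identifies the word $z_i$ between them, and their position in $w_t$ then determines $t$. This proves claim~1. \qed
\end{proof}

Second, we must express a step without complement, intersection or inclusion, using only equations with right side $\bullet$. For shares $V,A,Y$, a binary word $q$ that begins with $0$, and bits $i,j$, put
\[
W=Y\sqcup A\,\ov q,\qquad T_{ij}=V\sqcup A\,\ov{1i}\sqcup Wj .
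\]
Let $\mathrm{Full}(V,A,Y,q)$ be the equation $T_{01}=\bullet$. Let $\mathrm{Open}(V,A,Y,q)$ be the two equations $T_{00}=\bullet$ and $T_{11}=\bullet$. Call $u\in A$ \emph{exposed} if $V$ is full at neither $u10$ nor $u11$.

\begin{lemma}\label{lm:test}
\begin{enumerate}
\item Let $u\in A$ be exposed. Then $\mathrm{Full}$ implies that $Y$ is full at $uq$, and $\mathrm{Open}$ implies that it is not.
\item Let $V=\ov B$ with $B\subseteq A$. If $B\subseteq W$, then $\mathrm{Full}$ holds. If there is no $u\in B$ such that $Y$ is full at $uq$, then $\mathrm{Open}$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\in A$ we have $W/u=Y/u\sqcup\ov q$. So $W$ is full at $u1$, and it is full at $u$ iff $Y$ is full at $uq$. There are two cases.
\begin{itemize}
\item[(a)] $Y$ is not full at $uq$. Then $u1\in W$. Hence $Wj$ is full at $u1i$ if $i=j$, and empty there otherwise.
\item[(b)] $Y$ is full at $uq$. Then a prefix of $u$ is in $W$. Hence one of $W0,W1$ is full at $u1$ and the other is empty at $u1$. If $u\in W$, the full one is $W1$.
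\end{itemize}
The share $A\,\ov{1i}$ is empty at $u1i$. So for exposed $u$, the equation $T_{ij}=\bullet$ forces $Wj$ to be nonempty at $u1i$. Thus $\mathrm{Full}$ excludes (a) and $\mathrm{Open}$ excludes (b), which proves claim~1. Under the hypothesis of claim~2, $T_{ij}=\bullet$ iff $Wj$ is full at $u1i$ for all $u\in B$. The claim follows from (a) and (b). \qed
\end{proof}

\proofof{Theorem~\ref{th:union}}
Invalidity is witnessed by a valuation, so validity is in $\Pi^0_1$. For hardness, apply Lemma~\ref{lm:queue} to a machine $M$ and code the letters in binary. Abbreviate $y=0x$. For words $p$ and $q$, let $\mathrm{Step}(V,A,p,q)$ consist of
\[
\begin{array}{ll}
\mathrm{Full}(V,A,px,q), & \mathrm{Open}(V,A,px,q^-),\\
\mathrm{Open}(V,A,py,q10),\quad & \mathrm{Open}(V,A,py,q11).
\end{array}
\]
Let $\Phi(x)$ consist of $\mathrm{Step}(\circ,\bullet,\epsilon,w_0)$ together with
\[
\mathrm{Step}\bigl(y\sqcup\ov{abc},\ x,\ a,\ \delta(abc)\bigr)
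\qquad\text{for all $abc\in\Gamma^3$ with $a$ not halting.}
\]
We claim that $\Phi$ has a solution iff $M$ halts.

\smallskip\noindent\emph{A solution implies halting.}
Call $w$ \emph{good} if $w\in x$ and $y$ is full at neither $w10$ nor $w11$. Suppose that $\mathrm{Step}(V,A,p,q)$ holds, that $u\in A$ is exposed, and that $uq=pw$ with $w\neq\epsilon$. By Lemma~\ref{lm:test}.1, $x$ is full at $w$ but not at $w^-$, and $y$ is full at neither $w10$ nor $w11$. So $w$ is good.

Taking $u=\epsilon$ in the first $\mathrm{Step}$ shows that $w_0$ is good. Let $w_t$ be good and begin with $abc$, where $a$ is not halting. Then $w_t$ is exposed in the $\mathrm{Step}$ for $abc$, so $w_{t+1}$ is good. If $M$ did not halt, the finite set $x$ would contain all the words $w_t$, which are distinct.

\smallskip\noindent\emph{Halting implies a solution.}
Let $w_m$ be the first word that begins with a halting letter. By Lemma~\ref{lm:queue}.1, $C=\{w_0,\dots,w_m\}$ is a share. Codes begin with $01$, so $C=01C'$ for a share $C'$. Put
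\[
x=01\,C'\ \cup\ 1\,\ov{C'} ,
\]
which is a share by (F1). Below the node $01$, the share $x$ coincides with $C$ and the share $y=0x$ coincides with $\ov C$. In particular, every word of $C$ is good.

Each $\mathrm{Step}$ now has $V=\ov B$ with $B\subseteq A$. In the first, $B=\{\epsilon\}$. In the one for $abc$, $B$ consists of the words of $C$ that begin with $abc$, and does not contain $w_m$. In both cases every $u\in B$ satisfies $uq=pw$ for some $w\in C$. So the three $\mathrm{Open}$ conditions hold by Lemma~\ref{lm:test}.2, and $W=px\sqcup A\ov q$ is full at $u$.

For $\mathrm{Full}$ it remains to show that $u\in W$. This is clear for $u=\epsilon$. Otherwise $u=w_t$, and it suffices to show that $W$ is empty at $u^-1$. Observe that if a nonempty coded word $z$ is a prefix of a word of $C$, then $x$ is empty at $z^-1$. Indeed, $z^-1$ begins with $01$; no word of $C$ is a prefix of $z^-$, because $C$ is prefix-free; and no word of $C$ begins with $z^-1$, because codes end with $0$. Taking $z=u$ shows that $x\ov q\sqsubseteq x$ is empty at $u^-1$. Next write $u=az$. This $z$ is a prefix of $w_{t+1}$, so $ax$ is also empty at $u^-1$. This proves the claim.

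\smallskip
Finally, $0t_1\sqcup1t_2=\bullet$ iff $t_1=t_2=\bullet$. So $\Phi$ is equivalent to a single equation $s(x)=\bullet$. By Lemma~\ref{lm:neg}, the identity
\[
\bigl(0\,s(x)\sqcup1\bigr)\,0\ \sqcup\ \ov{10}\ =\ \bullet
\]
is valid iff $\Phi$ has no solution, that is, iff $M$ does not halt. Complements occur in it only inside constants. Every product is a left multiplication by a word or a right multiplication by a constant $Z$, and $XZ=\bigsqcup_{w\in Z}Xw$ by (F1). Hence the four stated maps suffice. \qed

\section{Future work and conclusion}\label{sec:end}

Removing quantifiers does not make the combination of Boolean and multiplicative operators easy. A closed equation between circuits reaches the complexity of the full first-order Boolean theory, and one-variable identities with two-sided multiplication are undecidable. The choice between union and disjoint sum matters in both settings. With disjoint sum, folding can be detected from measures, and invalid identities have small counterexamples. This puts everywhere-defined laws between $\{\oplus,\cmp,\bowtie\}$-terms in $\cl{coNP}$.

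Our classification of identities is not complete. Among the operator sets that contain $\bowtie$, Theorems~\ref{th:sum} and~\ref{th:union} settle decidability for all but $\{\sqcap,\bowtie\}$ and $\{\oplus,\sqcap,\bowtie\}$. The second is the more interesting, since its closed equations are as hard as those with union. We also leave open whether the valid $\{\oplus,\cmp,\bowtie\}$-identities have a finite axiomatization.

\end{document}
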